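# The Depth of Hamiltonian Neural Networks: Linear in the Time Horizon and at Most Doubly Logarithmic in the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of symplectic shear layers can approximate every Hamiltonian flow, but it has been open whether sufficient width makes some fixed depth universal. We show that it does not, in any dimension. For one smooth Hamiltonian, uniform approximation of the time-$T$ flow within a fixed tolerance takes at least $T/(2\pi)-O(1)$ layers, whatever their width and even if they are implicit. The proof attaches an integer index to the symplectic sensitivity matrices of the network and shows that this index survives uniform approximation. Conversely, $O(1+T+\log\log(1/\varepsilon))$ explicit layers approximate any smooth Hamiltonian flow with bounded trajectories to accuracy $\varepsilon$, together with any fixed number of derivatives. The worst-case depth is therefore $\Theta(T)$ for all tolerances between $\exp(-e^T)$ and a constant. We also deduce that every additional layer strictly increases the approximation power.

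**Index Terms.** Deep neural networks, Hamiltonian systems, symplectic maps, depth separation, Maslov index.

## I. Introduction

Neural networks that are symplectic by construction are widely used to learn the flow maps of conservative systems [2]–[4]. Most of them alternate two shears: an update of the momenta that depends on the positions, and an update of the positions that depends on the momenta. Galimberti, Furieri, Xu and Ferrari-Trecate [1] derived such layers from the Semi-Implicit Euler (S-IE) discretization of time-varying Hamiltonian systems. They showed that the sensitivity matrices of the resulting Hamiltonian Deep Neural Networks (H-DNNs) are symplectic for all weights, and hence cannot vanish at any depth. This makes large depth affordable, but does not say how much depth is needed.

The available approximation results are mainly density theorems. Turaev [5] and Berger and Turaev [6] proved that compositions of Hénon-like maps, or of shears, are dense among Hamiltonian maps. The universality of SympNets [2] and HénonNets [3] rests on [5]. Where layers are counted, their number is a power of $1/\varepsilon$. For instance, the construction in [7] has error $O(1/m)$ with $m^3$ layers. For separable Hamiltonians, the standard estimate for a splitting method of order $k$ gives $O(T(e^{CT}/\varepsilon)^{1/k})$ layers over a horizon $T$ [8].

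In related models, width can replace depth entirely. One hidden layer suffices for ordinary networks [9], a constant number of affine couplings suffices for approximating probability distributions [10], and every symplectic matrix is a product of five linear shears [11]. For nonlinear symplectic maps, He [12] recently found in experiments that widening a shear network of fixed depth does not reduce its error, and concluded that such networks gain expressivity only through depth. Experiments cannot exclude very wide layers with rapidly oscillating potentials. To our knowledge, it has remained open whether some depth, depending only on the dimension, is universal.

### A. Contributions

We make three contributions. First, we answer this question negatively in every dimension. The depth needed for a time-$T$ flow can grow linearly with $T$, at unlimited width and at a fixed tolerance (Theorem 1). The bound also covers implicit layers with arbitrary nonseparable Hamiltonians.

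Second, we show that width does remove almost all of the dependence on accuracy. Depth $O(1+T+\log\log(1/\varepsilon))$ suffices in every $C^r$ norm (Theorem 2). The two terms are added, even for chaotic flows.

Third, we deduce the exact order $\Theta(T)$ of the depth in a wide range of tolerances, including for the double-well oscillator, and a strict hierarchy between all consecutive depths. We do not determine whether the term $\log\log(1/\varepsilon)$ is necessary.

Our starting point is the principle of [1] that symplecticity constrains the sensitivities of S-IE layers independently of the weights. Our hard example uses rotation at an energy-dependent rate, which served in [1] to exhibit exploding gradients.

Several other ingredients are classical. The discrete action below is Chaperon's [13], its signature is a form of the Maslov index [14], [15], and the near-additivity of that index is well known [16]. In the plane, the index reduces to the winding of tangent vectors [17]. The difficulty here is that uniform approximation gives no control of derivatives. See [18] for related rigidity results in $C^0$ symplectic topology.

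The upper bound is a Nash–Moser iteration [19] that cancels errors with commutators, as in [6] and in the Solovay–Kitaev algorithm [20]. Shears that translate grid cells separately appear in [21]. The new step is to evaluate arbitrarily many commutators in three layers, exactly, including in the gaps between cells.

Section II defines the networks. Sections III and IV prove the lower and upper bounds, and Section V combines them. Section VI concludes. The appendices treat existing architectures and the longer proofs.

### B. Notation

We write $y=(p,q)\in\mathbb R^n\times\mathbb R^n$ and $J=\begin{bmatrix}0&-I\\ I&0\end{bmatrix}$. The closed ball of radius $s$ about the origin is $B_s$. All Hamiltonians, potentials and layers are smooth. A map $f$ is symplectic if $Df^\top JDf=J$.

The largest supremum on $K$ of the derivatives of $f$ of order at most $r$ is $\|f\|_{r,K}$, and we omit $K$ when it is the domain of $f$. We write $a\lesssim b$ for $a\le Cb$, with the dependence of $C$ specified where needed.

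## II. Hamiltonian Networks and Their Depth

### A. Explicit and regular layers

With the step size absorbed into the Hamiltonian $G$, an S-IE layer $(p,q)\mapsto(p',q')$ is defined by

$$p'=p-\nabla_qG(p',q),\qquad q'=q+\nabla_pG(p',q).\tag{1}$$

For $G=V(q)+W(p)$, the layer is explicit. It equals $Q_W\circ P_V$, where

$$P_V(p,q)=(p-\nabla V(q),\,q),\qquad Q_W(p,q)=(p,\,q+\nabla W(p)).$$

Let $\mathcal N_N$ be the set of compositions of $N$ explicit layers with arbitrary potentials, and let $\mathcal N_0=\{\mathrm{id}\}$. Arbitrary potentials model unlimited width (see Appendix A). For a target $\varphi$ and a compact set $K$, define

$$N_r(\varphi,K,\varepsilon)=\min\{N:\ \|\Phi-\varphi\|_{r,K}\le\varepsilon\ \text{for some }\Phi\in\mathcal N_N\}.$$

Our lower bounds hold for a larger class of layers.

**Definition 1 (Regular layer).** A symplectic diffeomorphism of $\mathbb R^{2n}$ is a *regular layer* if the block $\partial p'/\partial p$ of its Jacobian is invertible everywhere.

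Explicit layers are regular, since for them this block is $I$.

### B. Flows as chains of S-IE layers

We denote by $\varphi_T$ the flow of $\dot y=J\nabla H(y,t)$ from time $0$ to time $T$. Let $\mathcal H$ be the group of all such maps for Hamiltonians that vanish outside some ball.

**Definition 2 (Chain).** A *chain* $\mathcal C$ for $f$ is a factorization $f=f_m\circ\dots\circ f_1$ into diffeomorphisms of $\mathbb R^{2n}$, such that the graph of each $f_j$ is given by (1) for a function $G_j$ with bounded gradient.

We use two standard facts [13], [22].

**(F1)** Every $f\in\mathcal H$ has a chain, obtained by dividing the time interval into short steps. Indeed, for a short step, $(p',q)$ are global coordinates. The form $(p-p')\cdot dq+(q'-q)\cdot dp'$ is closed and has bounded coefficients, and $G_j$ is its primitive.

**(F2)** Every symplectic diffeomorphism $f$ of $\mathbb R^{2n}$ agrees on any given ball with an element of $\mathcal H$. Indeed, the maps $y\mapsto s^{-1}(f(sy)-f(0))+sf(0)$ join $f$ to $Df(0)$, and the linear symplectic group is connected. The resulting path from the identity to $f$ is generated by a Hamiltonian, which can be cut off away from the region swept out by the ball.

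## III. Lower Bounds on the Depth

We first define an integer index whose variation across inputs grows by a bounded amount with each layer. We then show that a uniform approximation must reproduce the variation of the index of its target.

### A. An index for the sensitivity matrices

Given a chain $\mathcal C$, fix $q_0$ and $p_m$ and consider the action

$$S(y_1,\dots,y_{m-1})=\sum_{j=1}^m\big[p_j\cdot(q_j-q_{j-1})-G_j(p_j,q_{j-1})\big]-p_m\cdot q_m,\tag{2}$$

in which $q_m$ cancels. Its critical points correspond to the trajectories $y_j=f_j(y_{j-1})$ with the prescribed $q_0$ and $p_m$.

**Definition 3 (Index).** The integer $\operatorname{ind}_{\mathcal C}(y)$ is the signature of the Hessian of (2) at the trajectory starting from $y_0=y$, that is, the number of positive eigenvalues minus the number of negative ones. It is zero if $m=1$.

The index depends only on the layer Jacobians $Df_j(y_{j-1})$, since they determine the Hessians of the $G_j$. Clearly $|\operatorname{ind}_{\mathcal C}|\le2n(m-1)$. The next two lemmas are proved in Appendix B.

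**Lemma 1.** *Let $\mathcal C$ and $\mathcal D$ be chains for $f$ and $g$, and let $\mathcal D\mathcal C$ be the concatenated chain for $g\circ f$.*

*i) The function $\operatorname{ind}_{\mathcal C}$ is constant on every connected set on which the block $\partial p'/\partial p$ of $Df$ is invertible.*

*ii) For all $y$, $\ |\operatorname{ind}_{\mathcal D\mathcal C}(y)-\operatorname{ind}_{\mathcal C}(y)-\operatorname{ind}_{\mathcal D}(f(y))|\le2n$.*

*iii) If $\sup_{\mathbb R^{2n}}|f-\mathrm{id}|<\eta$, then every ball of radius $\eta$ contains a point where $\operatorname{ind}_{\mathcal C}=0$.*

*iv) If $g=f^{-1}$, then $|\operatorname{ind}_{\mathcal C}(y)+\operatorname{ind}_{\mathcal D}(f(y))|\le2n$ for all $y$.*

For a symmetric matrix $A$ with eigenvalues $k_1,\dots,k_n$, let $\Omega(A)=\sum_i\sqrt{\max(k_i,0)}$ be the sum of its oscillation frequencies.

**Lemma 2.** *Suppose that, along the trajectory of $y$, the Jacobian of each of the $m$ steps of $\mathcal C$ is the time-$h$ flow of $\frac12(|p|^2+q^\top Aq)$, where $h\in\mathbb R$ and $h^2\|A\|<1$. Then*

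$$\Big|\operatorname{ind}_{\mathcal C}(y)+\frac2\pi\,mh\,\Omega(A)\Big|\le2n.$$

### B. The index under uniform approximation

**Proposition 1.** *Let $d>0$ and $a_1,a_2\in B_d$. There is $\kappa\ge1$, depending only on these data and on $n$, with the following property. Let $\varphi\in\mathcal H$, let $\mathcal C$ be a chain for $\varphi^{-1}$, and let $\Phi$ be a composition of $N$ regular layers such that*

$$\|\Phi\circ\varphi^{-1}-\mathrm{id}\|_{0,B_{3d}}\le\varepsilon,\qquad0<\varepsilon\le d/\kappa.$$

*Then there are points $w_1,w_2$ with $|w_i-a_i|\le\kappa\varepsilon$ and*

$$|\operatorname{ind}_{\mathcal C}(w_1)-\operatorname{ind}_{\mathcal C}(w_2)|\le4nN+\kappa.\tag{3}$$

*Proof.* For each layer of $\Phi$, choose a ball containing all the inputs it receives when $\Phi$ is applied to $\varphi^{-1}(B_{3d})$. By (F2), we may replace the layer by an element of $\mathcal H$ that agrees with it on that ball. Choose a chain for this element. By Lemma 1-i), its index is constant on the ball.

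After these replacements, $\psi=\Phi\circ\varphi^{-1}$ belongs to $\mathcal H$ and is unchanged on $B_{3d}$. Let $\mathcal D$ be its concatenated chain. By Lemma 1-ii), there is a constant $c$ such that

$$|\operatorname{ind}_{\mathcal D}(w)-\operatorname{ind}_{\mathcal C}(w)-c|\le2nN\qquad(w\in B_{3d}).\tag{4}$$

We know that $\psi$ is close to the identity only on $B_{3d}$, so we pass to a commutator that is close to the identity everywhere. Fix $g\in\mathcal H$, supported in $B_{2d}$, with $g(a_1)=a_2$. It can be obtained by cutting off the Hamiltonian of a translation. Fix chains $\mathcal G,\bar{\mathcal G}$ for $g,g^{-1}$ and a common Lipschitz constant $\Lambda$ of these two maps. None of these choices depends on $\varphi$ or $\Phi$. Put $\theta=\psi^{-1}\circ g\circ\psi$.

For $v\in B_{2d}$, the map $w\mapsto w-\psi(w)+v$ sends the closed ball of radius $\varepsilon$ about $v$ into itself. Brouwer's theorem gives $|\psi^{-1}(v)-v|\le\varepsilon$. We claim that

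$$|\theta-g|\le(\Lambda+1)\varepsilon\quad\text{on }\mathbb R^{2n}.\tag{5}$$

If $w\notin B_{3d}$, then $\psi(w)\notin B_{2d}$, so $\theta(w)=w=g(w)$. Now let $w\in B_{3d}$. If $\psi(w)\in B_{2d}$, then $g(\psi(w))\in B_{2d}$. Otherwise, $\theta(w)=w$ and $g(\psi(w))=\psi(w)$. In both cases $|\theta(w)-g(\psi(w))|\le\varepsilon$. Together with $|g(\psi(w))-g(w)|\le\Lambda\varepsilon$, this proves (5).

Thus $g^{-1}\circ\theta$ is within $\Lambda(\Lambda+1)\varepsilon$ of the identity. Let $\bar{\mathcal D}$ be a chain for $\psi^{-1}$. By Lemma 1-iii), the chain $\bar{\mathcal G}\bar{\mathcal D}\mathcal G\mathcal D$ has index zero at some $w_1$ with $|w_1-a_1|\le2\Lambda(\Lambda+1)\varepsilon$. Put $w_2=\theta(w_1)$. By (5), for $\kappa$ large we have $|w_i-a_i|\le\kappa\varepsilon$ for both $i$, and hence $w_i\in B_{2d}$.

Since $g(\psi(w_1))=\psi(w_2)$, Lemma 1-ii) gives

$$\big|\operatorname{ind}_{\mathcal D}(w_1)+\operatorname{ind}_{\mathcal G}(\psi(w_1))+\operatorname{ind}_{\bar{\mathcal D}}(\psi(w_2))+\operatorname{ind}_{\bar{\mathcal G}}(w_2)\big|\le6n.$$

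Applying Lemma 1-iv) to the third term, we obtain

$$|\operatorname{ind}_{\mathcal D}(w_1)-\operatorname{ind}_{\mathcal D}(w_2)|\le8n+\sup|\operatorname{ind}_{\mathcal G}|+\sup|\operatorname{ind}_{\bar{\mathcal G}}|.$$

Take $\kappa$ at least as large as the right-hand side. Then (4) yields (3). ∎

### C. Linear depth is necessary

Fix a smooth function $H_\star$ of $|y|^2$ that equals $|y|^2/2$ on $B_{1/2}$ and vanishes outside $B_1$.

**Theorem 1.** *Let $n\ge1$, and let $\Phi$ be a composition of $N$ regular layers.*

*i) Let $\varphi_T$ be the flow of $H_\star$. There are $\varepsilon_0,C>0$, independent of $T$ and $\Phi$, such that*

$$\|\Phi-\varphi_T\|_{0,B_6}\le\varepsilon_0\quad\Longrightarrow\quad N\ge\frac T{2\pi}-C.$$

*ii) Let $\varphi_T$ be the flow of $H=\frac12|p|^2+U(q)$, where $U(q)\to\infty$ as $|q|\to\infty$. Let $x_1,x_2$ be critical points of $U$, and put*

$$\Delta=|\Omega(\nabla^2U(x_1))-\Omega(\nabla^2U(x_2))|.$$

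*For every sufficiently large $E$ there is $C$, independent of $T\ge2$ and $\Phi$, such that*

$$\|\Phi-\varphi_T\|_{0,\{H\le E\}}\le e^{-CT}\quad\Longrightarrow\quad N\ge\frac{\Delta\,T}{2\pi n}-C.$$

*Proof.* i) Let $\mathcal C$ consist of $m$ short steps of the flow, each of duration $h=-T/m$. The flow preserves $|y|$, so Proposition 1 applies with $d=2$, $a_1=0$, $|a_2|=2$ and $\varepsilon=\varepsilon_0=1/(4\kappa)$.

The trajectory of $w_1$ stays in $B_{1/4}$, so Lemma 2 with $A=I$ gives $\operatorname{ind}_{\mathcal C}(w_1)\ge2nT/\pi-2n$. Every step is the identity near $w_2$, so Lemma 2 with $h=0$ gives $|\operatorname{ind}_{\mathcal C}(w_2)|\le2n$. The claim follows from (3).

ii) Put $a_i=(0,x_i)$, choose $d>0$ with $a_1,a_2\in B_d$, and take $E$ so large that $K=\{H\le E\}$ contains $B_{3d}$. The set $K$ is compact and invariant. Cutting off $H$ outside a neighborhood of $K$, we may assume $\varphi_T\in\mathcal H$.

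There is $c\in(0,1)$ such that every interval $[T-1,T]$ contains a time $T'$ with $|\cos\omega T'|\ge c$ for all frequencies $\omega$ of the two equilibria. Indeed, the measure of the excluded times tends to zero with $c$, uniformly in $T$. Let $\mathcal C'$ be a chain of short equal steps for $\varphi_{T'}^{-1}$. Extend it to a chain $\mathcal C$ for $\varphi_T^{-1}$ by a bounded number of steps. By Lemma 1-ii), the two indices differ by $O(1)$.

At $a_i$, the block $\partial p'/\partial p$ of $D\varphi_{T'}^{-1}$ is symmetric. Its eigenvalues are numbers $\cos\omega T'$ or hyperbolic cosines, so its inverse has norm at most $1/c$. By Gronwall's inequality, the second derivatives of $\varphi_{T'}^{-1}$ grow at most exponentially in $T$. For $C$ large, the block is therefore invertible within distance $\kappa e^{-CT}$ of $a_i$. On that ball, Lemmas 1-i) and 2 give

$$\operatorname{ind}_{\mathcal C}=\frac{2T}\pi\,\Omega(\nabla^2U(x_i))+O(1).$$

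Proposition 1 with $\varepsilon=e^{-CT}$ completes the proof. ∎

## IV. Upper Bounds on the Depth

We now show that a bounded number of explicit layers can square a small approximation error. Applying this correction on all dyadic time scales gives the upper bound.

### A. Many commutators in three layers

Define the operator $\mathcal L=-\sum_{i=1}^n\partial_{p_i}\partial_{q_i}$.

**Lemma 3.** *Let $(V_c,W_c)$ be a finite family of pairs of compactly supported potentials with $\|V_c\|_3,\|W_c\|_3\le\eta\le1$. Assume that the supports of the $W_c$ are at mutual distance greater than $6\eta$. Put*

$$Z_c=Q_{-W_c}\circ P_{-V_c}\circ Q_{W_c}\circ P_{V_c},\qquad Z=\mathrm{id}+\sum_c(Z_c-\mathrm{id}).$$

*Then the maps $Z_c-\mathrm{id}$ have disjoint supports, and on any given ball $Z$ coincides with a network in $\mathcal N_3$. Moreover, with a constant depending only on $n$,*

$$\Big\|Z-\mathrm{id}-J\nabla\mathcal L\sum_cV_c(q)W_c(p)\Big\|_0\lesssim\eta^3.\tag{6}$$

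*Proof.* We have $Z_c(p,q)=(p_2,q_2)$, where

$$\begin{aligned}p_1&=p-\nabla V_c(q),&q_1&=q+\nabla W_c(p_1),\\ p_2&=p_1+\nabla V_c(q_1),&q_2&=q_1-\nabla W_c(p_2).\end{aligned}\tag{7}$$

Let $S_c=\operatorname{supp}W_c$. If $\operatorname{dist}(p,S_c)>\eta$, then $q_1=q$, $p_2=p$ and $q_2=q$. This proves that the supports are disjoint. Taylor expansion of (7) gives

$$p_2-p=\nabla^2V_c(q)\nabla W_c(p)+O(\eta^3),\qquad q_2-q=-\nabla^2W_c(p)\nabla V_c(q)+O(\eta^3).$$

Since at most one index $c$ contributes at each point, (6) follows.

Now fix a ball $B_s$. Choose vectors $x_c\in\mathbb R^n$ so far apart that the terms of

$$V(q)=\sum_cV_c(q-x_c)$$

have disjoint supports, and that $V=V_c(\cdot-x_c)$ within distance $s+2$ of $x_c$. Then $|\nabla V|\le\eta$ everywhere. The closed $3\eta$-neighborhoods of the $S_c$ are disjoint, so there is a smooth function $X(p)$ with $\nabla X=x_c$ on the $c$-th neighborhood. With $W=\sum_cW_c$, consider

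$$(Q_{-W-X}\circ P_{-V})\circ(Q_W\circ P_V)\circ Q_X\in\mathcal N_3.\tag{8}$$

Let $(p,q)\in B_s$. Suppose first that $\operatorname{dist}(p,S_c)>\eta$ for every $c$. Then $Q_W$ acts trivially, $P_{-V}$ undoes $P_V$, and $Q_{-W-X}$ undoes $Q_X$. The output is $(p,q)=Z(p,q)$.

Otherwise, $\operatorname{dist}(p,S_c)\le\eta$ for exactly one $c$. All momenta computed in (8) then lie within $3\eta$ of $S_c$, and both evaluations of $\nabla V$ take place within $s+1$ of $x_c$. Hence (8) adds $x_c$ to the position, carries out (7) in the shifted coordinates, and subtracts $x_c$. The output is $Z_c(p,q)=Z(p,q)$. ∎

The derivatives of $X$ can be very large between the sets $S_c$. They do not enter any estimate below, because (8) equals $Z$ exactly on the ball.

### B. Squaring the error at bounded depth

We use the standard interpolation and composition inequalities [23, Appendix A]

$$\|f\|_j\lesssim\|f\|_0^{1-j/R}\|f\|_R^{j/R}\qquad(0\le j\le R),\tag{9}$$

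$$\|f\circ g\|_R\lesssim\|f\|_R(1+\|Dg\|_0)^R+\|f\|_1\|Dg\|_{R-1}.\tag{10}$$

Here the domains are $\mathbb R^{2n}$ or balls with radius in $[1,3]$, and the constants depend only on $n$ and $R$.

**Definition 4.** Fix an integer $R$. A symplectic map $\rho:B_s\to\mathbb R^{2n}$, with $1\le s\le2$, is *$\delta$-accurate* if

$$\|\rho-\mathrm{id}\|_0\le\delta,\qquad\|\rho-\mathrm{id}\|_R\le\delta^{-16}.$$

The following lemma is proved in Appendix B.

**Lemma 4.** *There is $R_0=R_0(n)$ such that, for each $R\ge R_0$, there are $N_*$ and $\delta_*\in(0,1)$, depending only on $n$ and $R$, with the following property. If $\delta\le\delta_*$ and $\rho$ is $\delta$-accurate on $B_s$, then some $\Psi\in\mathcal N_{N_*}$ satisfies, on the same ball,*

$$\|\Psi\circ\rho-\mathrm{id}\|_0\le\delta^{4/3},\qquad\|\Psi\circ\rho-\mathrm{id}\|_R\le\delta^{-19}.$$

In particular, $\Psi\circ\rho$ is $\delta^{5/4}$-accurate. Applying the lemma successively with $\delta$, $\delta^{5/4}$ and $\delta^{25/16}$, we obtain $\Psi\in\mathcal N_{3N_*}$ with

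$$\|\Psi\circ\rho-\mathrm{id}\|_0\le\delta^{2+1/12},\qquad\|\Psi\circ\rho-\mathrm{id}\|_R\le\delta^{-30}.\tag{11}$$

Thus $\Psi\circ\rho$ is $\delta^2$-accurate, with a factor $\delta^{1/12}$ to spare in both bounds.

### C. Approximation over long horizons

**Theorem 2.** *Let $H(y,t)$ vanish for $y$ outside a fixed ball, and assume that each of its spatial derivatives is bounded uniformly in $t\ge0$. For every compact $K$ and integer $r\ge0$, there is $C$ such that*

$$N_r(\varphi_T,K,\varepsilon)\le C\Big(1+T+\log\log\frac1\varepsilon\Big)\qquad(T\ge0,\ 0<\varepsilon\le1/e).\tag{12}$$

*The same bound holds for any autonomous Hamiltonian whose forward trajectories from $K$ stay in a bounded set. Every symplectic diffeomorphism $\varphi$ of $\mathbb R^{2n}$ satisfies $N_r(\varphi,K,\varepsilon)=O(1+\log\log(1/\varepsilon))$.*

*Proof.* The second assertion follows from the first by cutting off $H$ outside a neighborhood of the bounded set. The third follows from (F2).

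For the first assertion, conjugation by a dilation preserves each $\mathcal N_N$, so we may assume that $K$ and the support of $H$ lie in $B_1$. The flow then preserves every $B_s$ with $s\ge1$. Fix $R\ge\max(R_0,34r)$. Implied constants in this proof depend only on $n$, $R$ and $H$.

Let $\varphi$ be the flow over a time interval of length $t$. The variational equations and Gronwall's inequality give $\Lambda\ge1$ such that

$$\|\varphi^{\pm1}\|_{R,B_3}\le\Lambda e^{\Lambda t},\qquad\text{and}\qquad\|\varphi^{\pm1}-\mathrm{id}\|_R\le\Lambda t\ \text{ if }t\le1.$$

Put $\Gamma_j=\Lambda e^{\Lambda2^j}$, $s_j=1+2^{-j}$ and $\delta_j=\delta_0^{2^j}$. Choose $\delta_0\le\min(\delta_*,1/e)$ so small that, for all $j\ge0$,

$$C_0\Gamma_j^{2R}\le\delta_j^{-1/12},\qquad\delta_j^2\le2^{-j-1},\tag{13}$$

where $C_0$ exceeds the implied constants in the norm estimates below. Set $\tau=\delta_0/\Lambda$.

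We prove the following claim by induction on $j$.

*If $\varphi$ is the flow over an interval of length at most $2^j\tau$, there is a network $\Phi$ of depth $6N_*(2^j-1)$ such that $\Phi\circ\varphi^{-1}$ is $\delta_j$-accurate on $B_{s_j}$.*

For $j=0$, take $\Phi=\mathrm{id}$. To pass from $j$ to $j+1$, halve the interval and write $\varphi=\varphi''\circ\varphi'$. Apply the induction hypothesis and then (11) to each half. This gives networks $\Phi',\Phi''$ of depth $6N_*(2^j-1)+3N_*$ whose residuals

$$\rho'=\Phi'\circ(\varphi')^{-1},\qquad\rho''=\Phi''\circ(\varphi'')^{-1}$$

obey the bounds in (11) on $B_{s_j}$, with $\delta=\delta_j$. By (9), their $C^1$ norms are bounded.

The network $\Phi=\Phi''\circ\Phi'$ has the required depth, and its residual is

$$\Phi\circ\varphi^{-1}=\rho''\circ\tilde\rho,\qquad\tilde\rho=\varphi''\circ\rho'\circ(\varphi'')^{-1}.$$

On $B_{s_j}$, the mean value theorem and (10) give

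$$\|\tilde\rho-\mathrm{id}\|_0\lesssim\Gamma_j\delta_j^{2+1/12},\qquad\|D\tilde\rho\|_0\lesssim\Gamma_j^2,\qquad\|\tilde\rho\|_R\lesssim\Gamma_j^{R+1}\delta_j^{-30}.$$

By (13), $\tilde\rho$ maps $B_{s_{j+1}}$ into $B_{s_j}$. Using (10) once more, on $B_{s_{j+1}}$ we have

$$\|\rho''\circ\tilde\rho-\mathrm{id}\|_0\lesssim\Gamma_j\delta_j^{2+1/12},\qquad\|\rho''\circ\tilde\rho-\mathrm{id}\|_R\lesssim\Gamma_j^{2R}\delta_j^{-30}.$$

By (13), these norms are at most $\delta_j^2$ and $\delta_j^{-32}$, respectively. This proves the claim.

Take the least $j\ge0$ with $2^j\tau\ge T$. The claim provides a network of depth $O(1+T)$. Apply (11) a further $m$ times, which adds $3N_*m$ layers. For the resulting network $\Phi$, the residual $\mathrm{id}+u=\Phi\circ\varphi_T^{-1}$ is $\delta$-accurate on $B_1$, with $\delta=\delta_j^{2^m}$. By (9),

$$\|u\|_r\lesssim\delta^{1-17r/R}\le\delta^{1/2}.$$

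Since $\Phi-\varphi_T=u\circ\varphi_T$ on $B_1$, the chain rule and (13) give

$$\|\Phi-\varphi_T\|_{r,B_1}\le C_0\Gamma_j^r\delta^{1/2}\le\delta^{1/4}\le\exp(-2^{m-2}).$$

The choice $m=2+\lceil\log_2\log(1/\varepsilon)\rceil$ proves (12). ∎

## V. Consequences

### A. The exact order of the depth

Theorems 1 and 2 immediately give matching bounds.

**Corollary 1.** *Fix $n\ge1$ and $r\ge0$. As $T\to\infty$, the flow of $H_\star$ satisfies*

$$N_r(\varphi_T,B_6,\varepsilon)=\Theta(T)\qquad\text{uniformly for }\exp(-e^T)\le\varepsilon\le\varepsilon_0.$$

*For the mechanical systems of Theorem 1-ii) with $\Delta>0$, the same conclusion holds on $\{H\le E\}$ for $\exp(-e^T)\le\varepsilon\le e^{-CT}$.*

In these ranges, replacing explicit layers by arbitrary implicit S-IE layers reduces the depth by at most a constant factor.

**Example 1.** For the double well $U(q)=q^4/4-q^2/2$, we have $U''(1)=2$ and $U''(0)=-1$, so $\Delta=\sqrt2$. At least $T/(\sqrt2\,\pi)-C$ layers are needed for accuracy $e^{-CT}$, while $O(T)$ layers already reach accuracy $\exp(-e^T)$.

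### B. A strict depth hierarchy

Let $\overline{\mathcal N}_N$ be the closure of $\mathcal N_N$ among continuous maps, for uniform convergence on compact sets.

**Corollary 2.** *For all $n\ge1$ and $N\ge0$, some network of depth $N+1$ does not belong to $\overline{\mathcal N}_N$.*

*Proof.* Suppose that $\mathcal N_{N+1}\subset\overline{\mathcal N}_N$. Composition on the left with a fixed layer is continuous in this topology. Hence $\mathcal N_M\subset\overline{\mathcal N}_N$ implies $\mathcal N_{M+1}\subset\overline{\mathcal N}_{N+1}=\overline{\mathcal N}_N$. By induction, $\overline{\mathcal N}_N$ contains the networks of every depth. By Theorem 2, it then contains the flow of $H_\star$ for every $T$, contradicting Theorem 1-i). ∎

## VI. Conclusion

No fixed number of symplectic shear layers is universal in the uniform norm, however wide the layers are. The obstruction is an index of their sensitivity matrices, and it forces a depth linear in the time horizon. A depth of the same order suffices up to doubly exponential accuracy.

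These results concern expressivity on the original phase space. The constants in the upper bound are large, its hidden layers can have large derivatives, and we make no claim that training finds such networks. The main question left open is whether the term $\log\log(1/\varepsilon)$ in (12) can be removed.

## Appendix A. Architectures Covered by the Bounds

**Layers of finite width.** Let $\tilde\sigma$ be smooth and not a polynomial, for example $\log\cosh$. Finite sums $\sum_ia_i\tilde\sigma(k_i\cdot x+b_i)$ approximate every smooth function in $C^{r+1}$ on compact sets [9, Theorem 4.1]. Replacing the potentials of a network by such sums therefore changes it arbitrarily little in $C^r(K)$, at the same depth. Thus Theorem 2 holds for the gradient modules of SympNets [2] with finite width. The explicit H$_2$-DNN layers of [1], with the canonical matrix $J$, are the case of $n$ neurons with equal coefficients $a_i$.

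**Implicit and fiber-preserving layers.** Every diffeomorphism defined by (1) is regular. Indeed, differentiating $p=p'+\nabla_qG(p',q)$ with respect to $p$ exhibits a left inverse of $\partial p'/\partial p$. The layers $q'=f(q)$, $p'=Df(q)^{-\top}(p+\nabla F(q))$ of [12] are regular whenever $f$ is a diffeomorphism.

**Linear layers, Hénon maps and ridge shears.** Let $M$ be a symplectic matrix with first block row $[A\ \ B]$. This row has rank $n$ and $AB^\top$ is symmetric, so $(A+iB)(A+iB)^*=AA^\top+BB^\top$ is positive definite. The polynomial $\det(A+sB)$ is therefore not identically zero. For a suitable angle $\alpha$, both factors in $M=(Me^{\alpha J})e^{-\alpha J}$ are then regular.

Hence every affine symplectic map is a product of two regular layers. A Hénon map [3] is a product of at most three, and a shear along an arbitrary Lagrangian plane [4] of at most five. Theorem 1 gives a linear lower bound for all these architectures.

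**Nonlinear rotations.** The flow of $H_\star$ is a single twist layer in the sense of [12], since $H_\star$ is a function of the actions $p_i^2+q_i^2$. By Theorem 1, no bounded number of regular layers can approximate all twist layers.

## Appendix B. Proofs

### A. Proof of Lemma 1

For $1\le j\le m-1$, the critical point equations of (2) are

$$q_j=q_{j-1}+\nabla_pG_j(p_j,q_{j-1}),\qquad p_{j+1}=p_j-\nabla_qG_{j+1}(p_{j+1},q_j).$$

The two remaining relations in (1) define $p_0$ and $q_m$. This gives the correspondence between critical points and trajectories. Linearizing, the kernel of the Hessian corresponds to the linearized trajectories along which $q_0$ and $p_m$ do not vary. It is therefore isomorphic to $\ker(\partial p_m/\partial p_0)$.

i) On the given set, the Hessian is nonsingular and depends continuously on $y$. Its signature is thus constant.

ii) Freeze the $2n$ variables of the state at which the two chains meet. The action of $\mathcal D\mathcal C$ becomes the sum of the actions of $\mathcal C$ and $\mathcal D$, in separate variables, plus a constant. By Cauchy interlacing, deleting one row and the corresponding column of a symmetric matrix changes its signature by at most one. The claim follows.

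iii) We may assume $m\ge2$. Let $(a,b)$ be the center of the ball, and put $q_0=b$. By Sard's theorem, choose $p_m$ to be a regular value of the momentum component of $f(\cdot,b)$, with $|p_m-a|<\eta-\sup|f-\mathrm{id}|$. All critical points of $S$ are then nondegenerate, and the corresponding trajectories start in the given ball.

The action $S$ differs by a function with bounded gradient from

$$S_0=\sum_{j=1}^{m-1}p_j\cdot q_j-\sum_{j=2}^{m-1}p_j\cdot q_{j-1}.$$

This is a pairing of the momenta and positions through an invertible triangular matrix. It is therefore nonsingular, with $n(m-1)$ eigenvalues of each sign. In particular, $S$ has finitely many critical points.

Take balls $B^-$ and $B^+$ of large radius in the negative and positive eigenspaces of $S_0$. Since $\nabla(S-S_0)$ is bounded, the field $-\nabla S$ points strictly outward across $\partial B^-\times B^+$ and strictly inward across $B^-\times\partial B^+$. Thus $B^-\times B^+$ is an isolating block with exit set $\partial B^-\times B^+$.

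The Morse inequalities [24] state that the number of critical points of Morse index $k$ in such a block is at least the $k$-th Betti number of the block relative to its exit set. This Betti number is one for $k=n(m-1)$. A critical point with that Morse index has signature zero.

iv) The chain $\mathcal D\mathcal C$ represents the identity. Its index is constant by i) and zero by iii). Now apply ii). ∎

### B. Proof of Lemma 2

An orthogonal change of variables, applied to both $p$ and $q$, diagonalizes $A$ and splits the Hessian of (2) into $n$ blocks. It therefore suffices to treat $n=1$ and $A=k$. The case $m=1$ is immediate, so let $m\ge2$.

If $k\le0$, then $\partial p_m/\partial p_0=\cosh(mh\sqrt{-k})$ never vanishes. The Hessian stays nonsingular as $h$ is deformed to zero, where it is the Hessian of $S_0$. Its signature is zero, as required.

If $k=\omega^2>0$, a rescaling of $p$ and $q$ that preserves $pq$ turns each step into a rotation by $\alpha=\omega h$, with $|\alpha|<1$. This rotation satisfies (1) with

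$$G=\tfrac12\tan\alpha\,(p^2+q^2)+(\sec\alpha-1)\,pq.$$

In the order $p_1,q_1,p_2,q_2,\dots$, the Hessian of (2) is tridiagonal. Its diagonal entries are $-\tan\alpha$, and its off-diagonal entries are alternately $1$ and $-\sec\alpha$. The three-term recurrence for its leading principal minors gives

$$d_{2j}=(-1)^j\frac{\cos((j+1)\alpha)}{\cos^{j+1}\alpha},\qquad d_{2j-1}=(-1)^j\frac{\sin(j\alpha)}{\cos^j\alpha}.$$

Suppose first that $\alpha>0$ and $\alpha/\pi$ is irrational. No minor vanishes, and Jacobi's rule expresses the signature as

$$\sum_{i=1}^{2(m-1)}\operatorname{sgn}(d_id_{i-1})=\sum_{j=1}^{m-1}\operatorname{sgn}(\sin j\alpha)\big[\operatorname{sgn}\cos((j+1)\alpha)-\operatorname{sgn}\cos(j\alpha)\big].$$

Since $\alpha<\pi/2$, a term equals $-2$ if the cosine changes sign in $(j\alpha,(j+1)\alpha)$, and equals zero otherwise. The signature is thus $-2\lfloor m\alpha/\pi+1/2\rfloor$, which is within $1$ of $-2m\alpha/\pi$.

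For any other $\alpha\in[0,1)$, the kernel of the Hessian has dimension at most one. A small perturbation of $\alpha$ therefore changes the signature by at most one, and the bound holds with $2$ in place of $1$. Finally, the substitution $q_j\mapsto-q_j$ shows that the signature is odd in $\alpha$. ∎

### C. Proof of Lemma 4

By the Malgrange–Ehrenpreis theorem [26, Theorem 7.3.10], every nonzero differential operator with constant coefficients has a fundamental solution. Fix a real fundamental solution $\mathcal E$ of $\mathcal L$. Like every distribution, it has a finite order $\nu=\nu(n)$ on $B_8$. Set $R_0=540(\nu+3)$.

Implied constants depend only on $n$ and $R$, and $\delta$ is assumed small in terms of them. Write $\rho=\mathrm{id}+u$ and $\ell=\delta^{-18/R}$. By the choice of $R_0$, by (9), and by Definition 4,

$$\ell^{\nu+3}\le\delta^{-1/30},\qquad\|u\|_j\lesssim\delta\ell^j\ \ (j\le R),\qquad\|u\|_R\le\delta^2\ell^R.\tag{14}$$

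*Step 1: The error is almost a Hamiltonian vector field.* Put $v=Ju$. Since $D\rho$ is symplectic, $Dv-Dv^\top=-Du^\top JDu$. On $B_s$, define $G(y)=\int_0^1v(\lambda y)\cdot y\,d\lambda$. Then

$$\nabla G(y)=v(y)+\int_0^1\lambda\,(Dv^\top-Dv)(\lambda y)\,y\,d\lambda.$$

Consequently,

$$\|u+J\nabla G\|_0\lesssim\delta^2\ell^2,\qquad\|G\|_j\lesssim\|u\|_j\quad(j\le R).\tag{15}$$

*Step 2: Inverting $\mathcal L$.* Extend $G$ to a smooth function supported in $B_3$, increasing each $C^j$ norm with $j\le R$ by at most a constant factor. Seeley's extension operator [25], applied in the radial variable, does this uniformly in $s\in[1,2]$.

Let $\chi$ be a fixed cutoff, equal to one near $B_3$ and supported in $B_4$. Put $F=\chi\cdot(\mathcal E*G)$ and $k=R-\nu$. Then $\mathcal LF=G$ on $B_s$, and $\|F\|_j\lesssim\|u\|_{j+\nu}$ for $j\le k$. By (14),

$$\|F\|_j\lesssim\delta\ell^{j+\nu}\quad(j\le k),\qquad\|F\|_k\lesssim\delta^2\ell^{k+\nu}.\tag{16}$$

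*Step 3: Separating the variables.* Fix a smooth $\beta$, supported in $(-1,1)^n$, with $\sum_{c\in\mathbb Z^n}\beta(x-c)=1$. For a multi-index $\alpha$, let $\beta_{c,\alpha}(x)=\beta(\ell x-c)(\ell x-c)^\alpha$. Patch together the Taylor polynomials of $F$ at the grid points:

$$\tilde F(p,q)=\sum_{c,d\in\mathbb Z^n}\ \sum_{|\alpha|+|\gamma|<k}F_{c,d}^{\alpha,\gamma}\,\beta_{c,\alpha}(p)\,\beta_{d,\gamma}(q),\qquad F_{c,d}^{\alpha,\gamma}=\frac{\partial_p^\alpha\partial_q^\gamma F(c/\ell,d/\ell)}{\alpha!\,\gamma!\,\ell^{|\alpha|+|\gamma|}}.$$

Only finitely many coefficients are nonzero, and each is $O(\delta\ell^\nu)$ by (16). The grid cells have bounded overlap, so Taylor's theorem and Leibniz's rule give

$$\|F-\tilde F\|_3\lesssim\ell^{3-k}\|F\|_k\lesssim\delta^2\ell^{\nu+3}.\tag{17}$$

Write $\tilde F=\sum_{c,\alpha}V_{c,\alpha}(q)W_{c,\alpha}(p)$, keeping only the finitely many nonzero terms, with

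$$W_{c,\alpha}=\delta^{1/2}\beta_{c,\alpha},\qquad V_{c,\alpha}=\delta^{-1/2}\sum_d\ \sum_{|\gamma|<k-|\alpha|}F_{c,d}^{\alpha,\gamma}\beta_{d,\gamma}.$$

These potentials are compactly supported and satisfy

$$\|V_{c,\alpha}\|_j+\|W_{c,\alpha}\|_j\lesssim\delta^{1/2}\ell^{\nu+j}\qquad(j\le R+1).\tag{18}$$

By (14), their $C^3$ norms are at most $\eta=C_1\delta^{7/15}$ for a constant $C_1\ge1$. Since $\ell\le\delta^{-1/30}$, we have $6\eta<1/\ell$ for small $\delta$.

*Step 4: Building the network.* Group the pairs $(c,\alpha)$ according to $\alpha$ and to the class of $c$ modulo $3\mathbb Z^n$. The number $M$ of groups is at most $(3k)^n$, independently of $\delta$. Within one group, the supports of the $W_{c,\alpha}$ are at least $1/\ell$ apart, so Lemma 3 applies.

Let $\mathrm{id}+z_i$ be the map that Lemma 3 provides for the $i$-th group. By (6), $\|z_i\|_0\lesssim\eta^2$. Each commutator in the group consists of four shears. By (18), their displacements are $O(\eta)$ in $C^1$ and $O(\ell^R)=O(\delta^{-18})$ in $C^R$. Since the commutators have disjoint supports, the chain rule and (10) give

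$$\|z_i\|_1\lesssim\eta,\qquad\|z_i\|_R\lesssim\delta^{-18}.\tag{19}$$

Realize each $\mathrm{id}+z_i$ on $B_3$ by three layers, and let $\Psi$ be the composition of these networks. Its depth is at most $N_*=3(3k)^n$.

For $y\in B_s$, the point $\rho(y)$ and its successive images under the maps $\mathrm{id}+z_i$ stay within $O(\delta+\eta^2)=O(\eta^2)$ of $y$. They therefore lie in $B_3$, and on $B_s$ we have

$$\Psi\circ\rho=(\mathrm{id}+z_M)\circ\dots\circ(\mathrm{id}+z_1)\circ\rho.\tag{20}$$

By (19), evaluating $z_i$ at $y$ instead of its actual argument in (20) introduces an error $O(\eta^3)$. Using (6), we obtain

$$\Psi\circ\rho-\mathrm{id}=u+J\nabla\mathcal L\tilde F+O(\eta^3)=(u+J\nabla G)+J\nabla\mathcal L(\tilde F-F)+O(\eta^3).$$

By (14), (15) and (17),

$$\|\Psi\circ\rho-\mathrm{id}\|_0\lesssim\delta^{2-1/30}+\delta^{7/5}.$$

Finally, (20) has a bounded number of factors, all with bounded first derivatives. Hence (10), (19) and $\|u\|_R\le\delta^{-16}$ give

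$$\|\Psi\circ\rho-\mathrm{id}\|_R\lesssim\delta^{-18}.$$

For $\delta$ small enough, these two norms are at most $\delta^{4/3}$ and $\delta^{-19}$, respectively. ∎
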